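# The Cost of a Guarantee in Estimating the Probability of Meeting a Plan Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a hierarchical plan meets a deadline can be estimated by sampling, or bounded by trimming intermediate random variables. Sampling is cheap but may err on the wrong side, while trimming never does. We ask whether this guarantee has a cost that no algorithm can avoid. We fix the accuracy and consider plans of size $N$ with polynomially bounded numbers.

For time, the answer is conditional. Suppose that guaranteed estimates for plans of depth three take time $N^{1+o(1)}$. Then the values of any constant-degree polynomial in $s$ variables, at a large enough polynomial number of points, can be verified from a certificate in deterministic time $s^{1+o(1)}$ per point. Also, if the matrix multiplication exponent $\omega$ exceeds two, matrix products can be so verified with an exponent below $\omega$.

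For memory, the answer is unconditional. A guaranteed one-pass estimate needs $\Omega(N^{1/5})$ bits at depth two, where sampling needs $O(\log^2N)$. We give an algorithm that uses $O(N^{1/5}\log^4N)$ bits at every fixed depth, when accuracy is measured with a deadline slack of a small fraction of the makespan's standard deviation. The lower bound allows the same slack, so for this notion of accuracy the exponent $1/5$ is exact.

## 1 Introduction

Planning under uncertainty often requires the value $F_X(T)=Pr(X\le T)$, where $X$ is the makespan of a plan and $T$ is a deadline. Exact computation is NP-hard even for a sequence of independent tasks (Möhring 2001), so the value is usually approximated.

One way to approximate it is to simulate the plan. Another is to compute distributions from the bottom of the plan upwards, shrinking each support with an error of known sign. Cohen, Shimony and Weiss (2015; 2019) showed that the second method gives a polynomial-time approximation scheme. Cohen, Grinshpoun and Weiss (2018) gave the OptApprox algorithm, which makes each shrinking step optimal, and later reduced the running time of that step (2022).

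In the experiments of the 2018 paper, sampling was sometimes more accurate than OptApprox, and its running time is linear. The argument offered for trimming is that its guarantee is certain. This raises the question studied here: *is the extra cost a feature of trimming, or must every method with a certain guarantee pay it?*

Earlier results do not answer this question. NP-hardness concerns exact computation. The tightness examples of Cohen, Shimony and Weiss concern their own scheme, and leave room for other representations and other algorithms. We know of no earlier separation between guaranteed estimation and sampling on task trees that applies to all algorithms.

We give two such separations. First, an almost-linear guaranteed estimator would be a general tool for verifying algebraic computations (Theorem 1). For example, for every fixed $k$ it would verify the numbers of $k$-cliques in a large polynomial batch of graphs in almost the time needed to read the graphs. Second, without any hypothesis, guaranteed estimation in one pass needs $\Omega(N^{1/5})$ bits (Theorem 4). A mean-preserving trimming operator attains this exponent at fixed depth when a small deadline slack is allowed (Theorem 7).

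Section 2 describes task trees and the source of the difficulty. Section 3 states the problem and treats time. Section 4 treats memory and presents the algorithm. Section 5 discusses related work and the limits of the results.

## 2 A Motivating Example: Long Sequences of Small Plans

A *task tree* has primitive tasks with independent durations at its leaves. A *sequence* node adds the durations of its children, and a *parallel* node takes their maximum. Internal nodes have at least two children. The *depth* is the largest number of internal nodes on a path from the root to a leaf. We write $X$ for the duration of the root and $\sigma$ for its standard deviation.

Each task is given by a table of nonnegative integer durations, in increasing order, with probabilities over a common denominator. The *size* $N$ is the total number of rows. All integers in the input, including $T$, are bounded by a fixed polynomial in $N$; for our lower bounds $N^3$ suffices. Time is measured on a random-access machine with words of logarithmic length.

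Fix $0<\varepsilon<1$. Simulate the plan $O(\log N)$ times and add $\varepsilon/2$ to the observed frequency of success. By Hoeffding's inequality, the result lies in $[F_X(T),F_X(T)+\varepsilon]$ with probability at least $1-1/N$. This takes $N\log^{O(1)}N$ time. At fixed depth it takes one pass and $O(\log^2N)$ bits, since each simulation keeps one partial result per level.

**Example 1.** *Consider a sequence of $K$ subplans, each of variance at most one. Changing every mean by $\delta$ moves the total mean by $K\delta$, while $\sigma\le\sqrt K$. A change much larger than $1/\sqrt K$ can therefore turn almost certain success into almost certain failure.*

Thus a rough estimate for the whole plan carries precise information about the average subplan. Sampling obtains this information because its errors cancel. Both lower bounds show that it is expensive to obtain with certainty.

## 3 The Cost in Time

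### Problem Statement

We use the direction of error of Cohen, Grinshpoun and Weiss (2018).

**Definition 1.** *A* safe estimator *is an algorithm, possibly randomized, that receives a task tree and a deadline $T$, and on every run outputs a number $p\ge F_X(T)$. It is $\varepsilon$-*accurate *if on every input some run gives $p\le F_X(T)+\varepsilon$. It is* weakly $\varepsilon$-accurate *if on every input some run gives*
$$p\le F_X(T+\varepsilon\sigma)+\varepsilon .$$
*Time and memory bounds apply to all runs.*

The trimming schemes above are safe and $\varepsilon$-accurate. Accuracy implies weak accuracy, so our lower bounds cover both notions.

**Definition 2.** *A* verifier *for a class of claims is a deterministic algorithm that receives a claim and a certificate. It accepts a true claim with some certificate, and rejects a false claim with every certificate.*

Let $\omega$ be the exponent of matrix multiplication over the rationals.

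**Theorem 1.** *Fix $0<\varepsilon<1$ and $\alpha>0$. Suppose that a safe, weakly $\varepsilon$-accurate estimator runs in time $O(N^{1+\alpha})$ on trees of depth three.*

*(a) Fix $d\ge2$. The claimed values of a given polynomial of degree at most $d$ in $s$ variables, at $K\ge s^{20d^2}$ given points, can be verified in time $O((Ks)^{1+\alpha})$. Here all inputs are integers of $O(\log K)$ bits.*

*(b) If $\alpha<(\omega-2)/51$, then for some $\delta>0$ the claim $AB=C$, for $n\times n$ matrices of $O(\log n)$-bit integers, can be verified in time $O(n^{\omega-\delta})$.*

In particular, suppose that for just one degree $d$ and one $\delta>0$, batches of $K=s^{20d^2}$ points cannot be verified in time $O(s^{1+\delta})$ per point. Then no such estimator runs in time $O(N^{1+\delta/(20d^2+1)})$. For comparison, direct evaluation takes order $s^d$ operations per point.

### Expected Makespans as Sums of Products

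Write $[s]=\{0,\dots,s-1\}$, where $s\ge2$.

**Definition 3.** *A* pattern *is a fixed list $I_1,\dots,I_t$ of nonempty sets whose union is $\{1,\dots,k\}$. Put $L=\sum_j|I_j|$ and $r=\max_j|I_j|$. An* instance of side $s$ *is a list $f$ of arrays $f_j:[s]^{I_j}\to\mathbb Q$. Its value is*
$$\operatorname{val}(f)=\sum_{y\in[s]^k}\ \prod_{j=1}^t f_j(y_{I_j}).$$

**Example 2.** *For square matrices $P$ and $Q$, the sum of the squared entries of $PQ$ is $\sum_{i,j,j',l}P_{ij}Q_{jl}P_{ij'}Q_{j'l}$. This is the value of an instance with $k=4$, $L=8$ and $r=2$.*

The next lemma shows that a single maximum suffices to express such a value through expected makespans.

**Lemma 2.** *Fix a pattern with $t\ge2$. From an instance $g$ with entries in $[-1,1]$, one can construct, in $O(s^r\log s)$ operations, $2^{t-1}$ trees of depth two and size $O(s^r)$ with the following properties. Each makespan lies in an interval of length $ts^{L-k}$, and the expected makespans sum to*
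$$\mu-\tfrac12s^{-L}\operatorname{val}(g).$$
*The number $\mu$ depends only on the pattern and on $s$, and is computable in $O(s^L)$ operations.*

*Proof.* Task $j$ draws $y^{(j)}$ uniformly from $[s]^{I_j}$. Call the draws *consistent* if they are restrictions of one $y\in[s]^k$. For each index, list the tasks that contain it and equate the copies in consecutive tasks. This expresses consistency by $J=L-k$ equations. Let $\delta_0,\dots,\delta_{J-1}\in(-s,s)$ be the differences between their two sides, and put
$$W=\sum_{a<J}s^a\delta_a .$$
Then $|W|<s^J$. Moreover, $W=0$ exactly when the draws are consistent, because the first nonzero $\delta_a$ is not divisible by $s$. Collecting terms by task gives $W=\sum_jW_j$, where $W_j$ depends only on $y^{(j)}$ and $|W_j|<s^J$.

Fix signs $\xi\in\{-1,1\}^t$. Task $j$ also draws a bit $b_j$, equal to one with probability $(1+\xi_jg_j(y^{(j)}))/2$. Its duration is $t(W_j+s^J)+b_j$. Put the $t$ tasks in sequence, in parallel with a task of constant duration $c=t^2s^J+t-1$. The makespan is $c+H$, where
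$$H=\Big(tW+\sum_jb_j-t+1\Big)_+\in[0,ts^J].$$
As a function of the bits, $H$ is zero if $W<0$, equals $\prod_jb_j$ if $W=0$, and is affine if $W>0$. Since $t\ge2$,
$$\sum_{b\in\{0,1\}^t}H(b)\prod_j(2b_j-1)=\begin{cases}1&\text{if }W=0;\\0&\text{otherwise.}\end{cases}$$

Given the draws $y^{(j)}$, the probability of $b$ is $2^{-t}\prod_j\big(1+(2b_j-1)\xi_jg_j(y^{(j)})\big)$. Hence the expected makespan is a multilinear polynomial in $\xi$. Its constant term does not depend on $g$, and its coefficient of $\prod_j\xi_j$ is $2^{-t}s^{-L}\operatorname{val}(g)$.

Take one tree for each $\xi$ with $\prod_j\xi_j=-1$. Over these vectors, the product of any nonempty proper subset of the signs sums to zero. This gives the formula. To compute $\mu$, set $g=0$ and enumerate all draws. □

### Verifying a Batch of Instances

One nonzero value in a large batch would barely move the makespan. We therefore encode the batch so that one error spreads to half of the instances, following the batch evaluation protocol of Williams (2016).

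**Lemma 3.** *Assume the estimator of Theorem 1. Fix a pattern and put $\kappa=8L-4k+1$. Given $K\ge s^\kappa$ instances with integer entries of $O(\log K)$ bits, the claim that all have value zero can be verified in time $O((Ks^r)^{1+\alpha})$.*

*Proof.* We may assume that $K$ is large. Fix an integer $\ell>\max(4t\kappa,1/\alpha)$ and put $u=\lceil K^{1/\ell}\rceil$. All values have magnitude $K^{O(1)}$. By Bertrand's postulate, there are $O(1)$ primes $q$ with $2t\ell u<q=O(u)$ whose product exceeds this magnitude. It suffices to verify that the values vanish modulo each of them. Fix such a $q$, and put $Z=q^\ell=\Theta(K)$.

**(1) Encoding.** Index the instances by $[u]^\ell$, padding with zero instances. Extend each array entry, modulo $q$, to a polynomial on $\mathbb F_q^\ell$ of degree less than $u$ in each variable. This gives an instance $f^z$ with entries in $[q]$ for every $z\in\mathbb F_q^\ell$. Interpolating one coordinate at a time takes $O(Zqs^r)$ operations. The function $z\mapsto\operatorname{val}(f^z)\bmod q$ is a polynomial of total degree less than $q/2$.

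The certificate lists integers $c_z\in[0,s^kq^t]$, claimed to equal $\operatorname{val}(f^z)$. The verifier checks by interpolation that $z\mapsto c_z\bmod q$ has total degree less than $q/2$ and vanishes on $[u]^\ell$.

If all original values are zero, the true list passes. Suppose that some original value is nonzero modulo $q$ and a list passes. Then the two polynomials are distinct. By the Schwartz–Zippel lemma, $c_z\ne\operatorname{val}(f^z)$ for at least $Z/2$ points $z$.

**(2) The plan.** Divide all entries of $f^z$ by $q$ to obtain $g^z$. Put $v_z=\operatorname{val}(g^z)$ and $w_z=c_z/q^t$. Let $\bar g^z$ be the instance whose first array is constantly $-w_z/s^k$ and whose other arrays are constantly one. Its entries lie in $[-1,1]$ and its value is $-w_z$.

Consider the pattern made of two disjoint copies of the given one. For each $z$, apply Lemma 2 to this pattern, once with the instance $(g^z,g^z)$ and twice with $(g^z,\bar g^z)$. The three values sum to $(v_z-w_z)^2-w_z^2$.

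Put all the resulting trees in sequence. This plan has depth three, size $K\le N=O(Ks^r)$, and
$$\mathbb EX=E_0-\tfrac12s^{-2L}\sum_z(v_z-w_z)^2,\qquad E_0=3Z\mu+\tfrac12s^{-2L}\sum_zw_z^2 .$$
The verifier can compute $E_0$ in time $O(K)$, since $s^{2L}\le K$.

**(3) The gap.** For the true list, $\mathbb EX=E_0$. For a list that is wrong at $Z/2$ or more points,
$$\mathbb EX\le E_0-\Delta,\qquad \Delta=\frac{Z}{4q^{2t}s^{2L}} .$$
In both cases, independence and Lemma 2 give $\sigma\le\sigma_0$ for some $\sigma_0$ with $\sigma_0^2=\Theta(Zs^{4(L-k)})$. Therefore
$$\frac{\Delta^2}{\sigma_0^2}=\Omega\Big(\frac{Z}{q^{4t}s^{\kappa-1}}\Big)=\Omega\big(K^{1/\kappa-4t/\ell}\big)\longrightarrow\infty .$$
Set $T=\lfloor E_0-\Delta/2\rfloor$. All integers in the resulting input are $O(K^2)$. By Chebyshev's inequality, $F_X(T+\varepsilon\sigma)=o(1)$ in the first case, and $F_X(T)=1-o(1)$ in the second.

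**(4) The decision.** The verifier runs the estimator, taking its random bits from the certificate, and accepts if $p\le(1+\varepsilon)/2$. In the first case, weak accuracy provides an accepting run. In the second, safety excludes one. Since $1/\ell<\alpha$, the total time is $O((Ks^r)^{1+\alpha})$. □

*Proof of Theorem 1.* (a) For bounded $s$, evaluate directly. Otherwise, append to each point its claimed value and the constant one, and put $S=s+2$. Each claim now says that a common homogeneous form
$$P(x)=\sum_{y\in[S]^d}C(y)\,x(y_1)\cdots x(y_d)$$
vanishes at the point. Split the points into groups $(x_z)_{z\in[S]^{d-1}}$, padding with zero vectors. All claims in a group hold exactly when
$$\sum_zP(x_z)^2=\sum_{z,y,y'}C(y)C(y')\prod_{i=1}^dx_z(y_i)\,x_z(y'_i)=0 .$$
This is the value of an instance with $k=3d-1$, $r=d$ and $L=d(2d+2)$. Thus
$$\kappa+d-1=16d^2+5d+4<20d^2,$$
so for large $s$ there are at least $S^\kappa$ groups. The number of groups times $S^d$ is $O(Ks)$, and Lemma 3 applies.

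(b) Take a recursive bilinear multiplication algorithm of exponent $\tau$ close to $\omega>2$. Clear denominators, so that it computes a known integer multiple of the product. Stopping the recursion at blocks of side $s$ leaves $K=\Theta((n/s)^\tau)$ products $A_iB_i$, with entries of $O(\log n)$ bits. Forming the factors and recombining the products take $O(Ks^2)$ operations. Stop at the first level where $K\ge(2s)^{49}$. Then $K=\Theta(s^{49})$ and $n^\tau=\Theta(s^{49+\tau})$.

The certificate supplies the small products $C_i$. We have
$$A_iB_i-C_i=\begin{pmatrix}A_i&-C_i\end{pmatrix}\begin{pmatrix}B_i\\ I\end{pmatrix}.$$
After padding to side $2s$, Example 2 and Lemma 3, with $\kappa=49$, verify that all these matrices vanish. The verifier then recombines the $C_i$ and compares with $C$. The time is
$$O\big(s^{51(1+\alpha)}\big)=O\big(n^{51\tau(1+\alpha)/(49+\tau)}\big).$$
Since $51(1+\alpha)<49+\omega$, this exponent is below $\omega$ when $\tau$ is close enough to $\omega$. □

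## 4 The Cost in Memory

In this section the algorithm is told $N$ and $T$, and reads the tree in depth-first order, one row at a time. This is the order in which the trimming schemes visit the tasks. What the algorithm stores is unrestricted in form.

### A Lower Bound for Every Representation

**Theorem 4.** *Fix $0<\varepsilon<1$. A safe, weakly $\varepsilon$-accurate estimator for trees of depth two that makes $\nu$ passes with $B$ bits of memory satisfies $\nu B=\Omega(N^{1/5})$.*

*Proof.* Let $M$ be large. For $x\in\{-1,1\}^M$, define a task $A_x$ with support $\{0,\dots,M\}$ by
$$F_{A_x}(j)=\frac{4j+2+x_j}{4M}\qquad(0\le j<M).$$
Put $\lambda(x)=\sum_j(4j+2)x_j$. For a number $\mu$ that depends only on $M$,
$$\mathbb E\max(A_x,A_{-y})=\sum_{j<M}\big(1-F_{A_x}(j)F_{A_{-y}}(j)\big)=\mu+\frac{\lambda(y)-\lambda(x)+\langle x,y\rangle}{16M^2}.$$

Greedy selection gives at least $2^{0.18M}$ vectors at pairwise Hamming distance at least $M/4$. Since $\lambda$ takes $O(M^2)$ values, it is constant on a subset $\mathcal C$ of size at least $2^{M/6}$. For $x,y\in\mathcal C$, the expectation above is $\mu+1/(16M)$ if $x=y$. Otherwise it is smaller by at least $1/(32M)$.

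Let $K=cM^4$, where $c$ is a large even constant. For $\mathbf x,\mathbf y\in\mathcal C^K$, let $\Pi(\mathbf x,\mathbf y)$ be the sequence of $K$ parallel pairs whose $i$th pair is $(A_{\mathbf x_i},A_{-\mathbf y_i})$. Its size is $N=2K(M+1)=\Theta(M^5)$. Other sizes are reached by appending tasks of duration zero.

All plans $\Pi(\mathbf x,\mathbf x)$ have the same mean $E_0$. Call $\mathbf x$ and $\mathbf y$ *far* if they differ in more than $K/2$ positions. In that case $\Pi(\mathbf x,\mathbf y)$ has mean at most $E_0-\Delta$, where $\Delta=K/(64M)$. Every plan of the family has
$$\sigma\le M\sqrt K/2=32\Delta/\sqrt c .$$
Set $T=\lfloor E_0-\Delta/2\rfloor$ and $\gamma=(1-\varepsilon)/3$. For large $c$, Chebyshev's inequality gives $F_X(T+\varepsilon\sigma)\le\gamma$ on every $\Pi(\mathbf x,\mathbf x)$, and $F_X(T)\ge1-\gamma$ on every far pair.

For each $\mathbf x$, fix a run on $\Pi(\mathbf x,\mathbf x)$ with output at most $\varepsilon+\gamma$. Record its memory at the end of each table in each pass. There are at most $2^{2K\nu B}$ records. Suppose that $\nu B\le M/48$. Then at least $|\mathcal C|^{3K/4}$ choices of $\mathbf x$ share a record. At most $2^K|\mathcal C|^{K/2}<|\mathcal C|^{3K/4}$ choices are not far from a given one. Hence some far pair $\mathbf x,\mathbf y$ shares a record.

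On $\Pi(\mathbf x,\mathbf y)$, follow the run for $\mathbf x$ through the first table of each pair, and the run for $\mathbf y$ through the second. The memories agree at every switch, so this is a legal run. Its output is at most $\varepsilon+\gamma<1-\gamma$, contradicting safety. □

### The MeanTrim Algorithm

Like OptApprox, our operator uses a consecutive partition of the support. It represents each block by its mean, which makes the error on convex functions quadratic in $1/m$. Safety is restored once, at the root.

**Algorithm 1:** $\mathrm{MeanTrim}(Y,m)$

1. Let $y_1<\dots<y_n$ be the support of $Y$. Put $u_i=Pr(Y\le y_i)$ and $v_i=Pr(Y\ge y_i)$.
2. Put $G(a)=\int_a^\infty\min(F_Y(x),1-F_Y(x))\,dx$, and set $i=1$.
3. Find the largest $j\ge i$ such that
$$u_j\le(1+\tfrac1m)u_i,\qquad v_i\le(1+\tfrac1m)v_j,\qquad G(y_i)\le(1+\tfrac1m)G(y_j).$$
4. Give $Y'$ one atom for the block $\{y_i,\dots,y_j\}$, with the block's probability, at its conditional mean.
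5. If $j<n$, set $i=j+1$ and go to line 3. Otherwise return $Y'$.

Call a function on $\mathbb R$ *admissible* if it is nondecreasing, convex and piecewise linear with finitely many pieces.

**Lemma 5.** *If $Y'=\mathrm{MeanTrim}(Y,m)$ and $\varphi$ is admissible, then*
$$0\le\mathbb E\varphi(Y)-\mathbb E\varphi(Y')\le m^{-2}\min_c\mathbb E|\varphi(Y)-c| .$$

*Proof.* The first inequality is Jensen's. For the second, put $e(a)=\mathbb E(Y-a)_+-\mathbb E(Y'-a)_+$. Only a block with $y_i<a<y_j$ contributes to $e(a)$, and its contribution is at most $(y_j-y_i)(u_j-u_i)$. The block mean is preserved, so the contribution is unchanged if $(y-a)_+$ is replaced by $(a-y)_+$. It is therefore also at most $(y_j-y_i)(v_i-v_j)$. By line 3,
$$e(a)\le\frac{(y_j-y_i)\min(u_i,v_j)}m\le\frac{G(y_i)-G(y_j)}m\le\frac{G(a)}{m^2}.$$

Write $\varphi$ as a nondecreasing affine function plus $\sum_a\beta_a(y-a)_+$, with all $\beta_a\ge0$. Then
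$$\mathbb E\varphi(Y)-\mathbb E\varphi(Y')\le m^{-2}\sum_a\beta_aG(a)\le m^{-2}\int\varphi'(x)\min(F_Y(x),1-F_Y(x))\,dx .$$
If $y^*$ is a median of $Y$, the integral equals $\mathbb E|\varphi(Y)-\varphi(y^*)|$. This is the stated minimum, because $\varphi(y^*)$ is a median of $\varphi(Y)$. □

Next we show that trimming $K$ independent variables multiplies this error by only about $\sqrt K$.

**Lemma 6.** *Let $Y_1,\dots,Y_K$ be independent, and let $Y'_i=\mathrm{MeanTrim}(Y_i,m)$ be independent. Suppose that $\Phi$ is admissible in each coordinate and takes values in $[0,R]$ on $\prod_i[\min Y_i,\max Y_i]$. For $0<\rho<1$ and $\Lambda=\ln(1/\rho)$,*
$$0\le\mathbb E\Phi(Y)-\mathbb E\Phi(Y')\le\frac{\sqrt{2K}\,\Lambda^{3/2}}{m^2}\,\mathbb E\Phi(Y)+(\Lambda+1)KR\rho .$$

*Proof.* Let $V_i$ be independent, each distributed as $Y'_i$ with probability $\tau$ and as $Y_i$ otherwise. Put $g(\tau)=\mathbb E\Phi(V)$. Let $\varphi_i(y)$ be this expectation with coordinate $i$ fixed to $y$. It is admissible, so
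$$-g'(\tau)=\sum_i\big(\mathbb E\varphi_i(Y_i)-\mathbb E\varphi_i(Y'_i)\big)\in[0,KR].$$

Generate $V_i$ by applying its quantile function to a uniform variable. Let $\xi_i$ be $1$ if that uniform variable exceeds $1/2$, and $-1$ otherwise. The $\xi_i$ are independent fair signs. Let $c_i$ be the value of $\varphi_i$ at a median of $V_i$. Since $\varphi_i$ is nondecreasing,
$$\mathbb E[\Phi(V)\xi_i]=\mathbb E|\varphi_i(V_i)-c_i|\ge(1-\tau)\,\mathbb E|\varphi_i(Y_i)-c_i| .$$
By Hoeffding's inequality, $\sum_i\xi_i>\sqrt{2K\Lambda}$ with probability at most $\rho$. Lemma 5 and $g(\tau)\le g(0)$ now give
$$-g'(\tau)\le\frac{\mathbb E[\Phi(V)\sum_i\xi_i]}{m^2(1-\tau)}\le\frac{\sqrt{2K\Lambda}\,g(0)+KR\rho}{m^2(1-\tau)} .$$
Integrate over $[0,1-\rho]$, and use $-g'\le KR$ on $[1-\rho,1]$. □

**Theorem 7.** *Fix $0<\varepsilon<1$ and a depth bound $h$. There is a deterministic, safe, weakly $\varepsilon$-accurate estimator for trees of depth at most $h$ that makes one pass, runs in polynomial time, and uses $O(N^{1/5}\log^4N)$ bits.*

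*Proof.* Assume that $N$ is large. Let the integer $R=N^{O(1)}$ bound every possible makespan. If $T<0$ or $T\ge R$, the answer is immediate. Put $\rho=1/(N^2R)$ and $m=\lceil cN^{1/5}\log N\rceil$, where $c$ depends on $\varepsilon$ and $h$.

**(1) The pass.** Replace each table $(y_i,p_i)_i$, as it is read, by a parallel node with one task per row. Task $i$ lasts $y_i$ with probability $p_i/(p_1+\dots+p_i)$, and zero otherwise. The product of their CDFs telescopes to the original CDF. We now have $N$ tasks with at most two values each.

Each node on the current path keeps *items*, which represent disjoint groups of its completed children. The *weight* of an item is the number of tasks it represents. Whenever two items at a node have weights in the same interval $[2^j,2^{j+1})$, merge them by the node's operation. When the node ends, merge its remaining items one at a time and pass the result to its parent. There are $O(\log N)$ items at any moment, and the merges form a binary tree of height $O(\log N)$.

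An item of weight at most $m$ is stored verbatim. When a merge produces a heavier item, replace it by a table in three steps:

- Round its CDF up to multiples of $\rho$.
- Apply MeanTrim with parameter $m$.
- Round the resulting values down to multiples of $\rho$.

Let $X'$ be the variable obtained at the root.

**(2) The error.** For $x\ge0$, put $U(x)=\mathbb E(X-x)_+$ and $U^-(x)=\mathbb E(X'-x)_+$. For the analysis, make the replacements one level of the binary tree at a time, deepest first.

A level has $K\le N/m$ heavy nodes. Their subtrees are disjoint, so their durations are independent. Let $\Phi$ be the expectation of $(\text{makespan}-x)_+$ given these durations. It is admissible and 1-Lipschitz in each coordinate.

None of the three steps increases $\mathbb E\Phi$, so $\mathbb E\Phi\le U(x)$ throughout. The two rounding steps lose at most $K\rho(R+1)$ per level, and Lemma 6 bounds the loss in the other step. Summing over the levels,
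$$0\le U(x)-U^-(x)\le O\Big(\sqrt N\,\big(\tfrac{\log N}{m}\big)^{5/2}\Big)\,U(x)+O\Big(\frac{\log^2N}{N}\Big).$$
For any fixed $0<\theta\le1/2$, large $c$ and $N$ make this at most $\theta(U(x)+1)$. The algorithm can therefore compute $U^+=(U^-+\theta)/(1-\theta)$, which satisfies
$$U\le U^+\le U+2\theta(U+1).$$

**(3) The output.** Return the minimum of one and all the numbers
$$p_{a,b}=1-\frac{U^-(a)-U^+(b)}{b-a},\qquad T\le a<b\le2R+1,\quad a,b\in\mathbb Z .$$
Since $X$ is an integer, $1-(U(a)-U(b))/(b-a)$ is the average of $F_X(a),\dots,F_X(b-1)$. Hence
$$F_X(T)\le p_{a,b}\le F_X(b-1)+\frac{3\theta(U(a)+1)}{b-a},\tag{1}$$
which proves safety.

For weak accuracy, put $\beta=1+\sqrt{2/\varepsilon}$ and consider
$$a=\max\big(T,\lceil\mathbb EX-\beta\sigma\rceil-1\big),\qquad b=a+\lfloor\varepsilon\sigma\rfloor+1 .$$
Then $U(a)\le(\beta+1)\sigma+1$ and $b-a\ge\max(1,\varepsilon\sigma)$. The last term of (1) is thus at most $3\theta((\beta+1)/\varepsilon+2)$. Choose $\theta$ so that this is at most $\varepsilon/2$.

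If $a=T$, then $F_X(b-1)\le F_X(T+\varepsilon\sigma)$. Otherwise $b-1<\mathbb EX-(\beta-1)\sigma$, and Chebyshev's inequality gives $F_X(b-1)\le\varepsilon/2$. In both cases the output is at most $F_X(T+\varepsilon\sigma)+\varepsilon$.

**(4) Memory and time.** In every call to MeanTrim, $u_i,v_i\in[\rho,1]$, and $G(y_i)\in[\rho^2,R]$ for $i<n$. From the start of one block to the start of the next, one of these monotone quantities changes by a factor exceeding $1+1/m$. So each stored table has $O(m\log N)$ rows of $O(\log N)$ bits. All items together take $O(m\log^3N)=O(N^{1/5}\log^4N)$ bits.

It remains to carry out a replacement without storing the untrimmed table. The merged item is an expression of bounded depth, with values on a grid of polynomial size. At a parallel node, the CDF is an iterated product. At a sequence node, the generating polynomial is an iterated product, which becomes an integer product after clearing denominators and substituting a large power of two.

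Iterated integer multiplication and integer division are computable in logarithmic space (Hesse, Allender, and Barrington 2002), and logarithmic space is closed under a bounded number of compositions. Each value of the rounded CDF can therefore be recomputed on demand, in $O(\log N)$ additional bits and polynomial time. MeanTrim and step (3) need only polynomially many scans of the grid. □

## 5 Discussion and Related Work

Previous algorithms for task trees control the Kolmogorov error of each step and add these errors (Cohen, Shimony, and Weiss 2015; 2019; Cohen, Grinshpoun, and Weiss 2018; 2022). That analysis calls for supports that grow at least linearly with the number of tasks. Theorems 4 and 7 show that, at fixed depth and with the stated slack, a fifth root of the input size is necessary and, up to logarithms, sufficient. For sums alone there are relative-error schemes (Gopalan et al. 2011; Li and Shi 2014), with recent speedups for knapsack counting (Jin, Park, and Saha 2026; Chen et al. 2026). Both of our lower bounds use parallel nodes inside a sequence.

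The closest work to Theorem 1 is that of Williams (2016), who showed that fast deterministic identity testing for univariate circuits would yield fast verifiers. Künnemann (2018) connected that problem to the open question of verifying matrix products. Chen and Tell (2021) used Williams's protocol to give a conditional lower bound on the overhead of general derandomization. Step (1) of Lemma 3 is Williams's idea, with the multivariate extension of Babai et al. (1991). Encoding consistency in digits is also standard (Abboud, Lewi, and Williams 2014). The new step is that the randomized check can be carried out by a single deadline query, at constant accuracy, on a depth-three tree of independent tasks.

The assumption needed in Theorem 1(a) is only that some degree requires some superlinear power of $s$ per point. This differs from assumptions that brute force has the optimal exponent, such as the hyperclique hypothesis, which recent preprints refute (Fischer 2026; Alman et al. 2026).

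Theorem 4 uses codes and cut-and-paste arguments in the tradition of Alon, Matias and Szegedy (1999). Theorem 7 draws on several known ideas: block means (see Miller III and Rice 1983), geometric breakpoints (Gopalan et al. 2011), quadratic approximation rates for convex functions (Rote 1992), and merging by weight (Munro and Paterson 1980). The use of signs in Lemma 6 follows the usual proof of the level-one inequality (Talagrand 1996).

Two gaps remain. The time bound is conditional, and its exponent is far below those of the known algorithms. For memory, the lower bound also holds without deadline slack, but we have proved the matching upper bound only with slack and at fixed depth. Whether $N^{1/5+o(1)}$ bits suffice without slack is open.

## References

Abboud, A.; Lewi, K.; and Williams, R. 2014. Losing weight by gaining edges. In *ESA*.

Alman, J.; Li, B.; Pant, N.; Pratt, K.; and Williams, R. 2026. Finding hypercliques faster than brute force. arXiv:2611.05082.

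Alon, N.; Matias, Y.; and Szegedy, M. 1999. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences* 58(1).

Babai, L.; Fortnow, L.; Levin, L. A.; and Szegedy, M. 1991. Checking computations in polylogarithmic time. In *STOC*.

Chen, Lijie, and Tell, R. 2021. Simple and fast derandomization from very hard functions: Eliminating randomness at almost no cost. In *STOC*.

Chen, Lin; Ma, B.; Mao, Y.; and Zhang, G. 2026. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

Cohen, L.; Grinshpoun, T.; and Weiss, G. 2018. Optimal approximation of random variables for estimating the probability of meeting a plan deadline. In *AAAI*.

Cohen, L.; Grinshpoun, T.; and Weiss, G. 2022. Efficient one sided Kolmogorov approximation. arXiv:2207.07916.

Cohen, L.; Shimony, S. E.; and Weiss, G. 2015. Estimating the probability of meeting a deadline in hierarchical plans. In *IJCAI*.

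Cohen, L.; Shimony, S. E.; and Weiss, G. 2019. Estimating the probability of meeting a deadline in schedules and plans. *Artificial Intelligence* 275.

Fischer, N. 2026. The hyperclique hypothesis is false. arXiv:2611.03880.

Gopalan, P.; Klivans, A.; Meka, R.; Štefankovič, D.; Vempala, S.; and Vigoda, E. 2011. An FPTAS for #Knapsack and related counting problems. In *FOCS*.

Hesse, W.; Allender, E.; and Barrington, D. A. M. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences* 65(4).

Jin, C.; Park, J.; and Saha, B. 2026. Faster deterministic approximation for counting knapsack. arXiv:2610.14595.

Künnemann, M. 2018. On nondeterministic derandomization of Freivalds' algorithm: Consequences, avenues and algorithmic progress. In *ESA*.

Li, J., and Shi, T. 2014. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Operations Research Letters* 42(3).

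Miller III, A. C., and Rice, T. R. 1983. Discrete approximations of probability distributions. *Management Science* 29(3).

Möhring, R. 2001. Scheduling under uncertainty: Bounding the makespan distribution. In *Computational Discrete Mathematics*.

Munro, J. I., and Paterson, M. S. 1980. Selection and sorting with limited storage. *Theoretical Computer Science* 12(3).

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.

Talagrand, M. 1996. How much are increasing sets positively correlated? *Combinatorica* 16(2).

Williams, R. 2016. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. In *CCC*.
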